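# Exact Minimax Constraint Violation and Regret for High-Dimensional Online Nonconvex Optimization over a Time-Varying Rate-Limited Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of compression and link outages in distributed online nonconvex optimization with time-varying convex constraints, when one of the $n$ agents holds the data and observes gradients. That agent broadcasts $q_t\ge0$ bits per coordinate at iteration $t$. Encoders and decoders are arbitrary, and the adversary sees the entire past. We minimize the worst agent's cumulative constraint violation and first-order regret separately. For every known schedule and horizon $T$, both normalized minimax values converge, as the dimension grows, to
$$\Big(T+2\sum_{1\le\tau<t\le T}2^{-(q_\tau+\dots+q_{t-1})}\Big)^{1/2}.$$
If $q$ bits per coordinate are sent every $B$ iterations, this is asymptotic to $\sqrt{BT(2^q+1)/(2^q-1)}$. Under Slater's condition with a small known margin $\varsigma$, the limiting violation for that schedule is asymptotic to $B(2^q+1)/(4\varsigma(2^q-1))$ over long horizons. The lower bounds extend to the network-averaged violation with a factor $1-1/n$, and to the network-averaged regret with nearly that factor if the smoothness constant is large. Finally, we find the sharp regret constant on a directed ring, for $q\ge1$ and gradients bounded in mean square.

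**Index Terms:** Compressed communication, cumulative constraint violation, lower bounds, nonconvex optimization, Slater's condition, time-varying graphs.

## I. Introduction

Distributed online optimization is a game of $T$ iterations between $n$ agents and an adversary. Agent $i$ commits to $x_{i,t}$ in a convex set $\mathbb X\subseteq\mathbb R^p$ and is then charged for a global loss and a global constraint, which it learns about through its neighbors. For nonconvex losses, the authors of [1] measure performance by a regret derived from the first-order optimality condition.

The authors of [2] combine this metric with time-varying constraints, bandit feedback, compressed messages and time-varying directed graphs. With two-point feedback they obtain $\mathcal O(\sqrt T)$ regret and $\mathcal O(T^{3/4})$ cumulative constraint violation, and the latter improves to $\mathcal O(\sqrt T)$ under Slater's condition. Compression leaves these exponents unchanged. However, their quantizer is refined without limit, and an agent sends an uncompressed state whenever a link reappears. *With a fixed bit budget on a time-varying link, what are the smallest achievable violation and regret?* (Question 1).

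With perfect communication, the authors of [3] show that the normalized minimax regret on a ball is exactly $\sqrt T$. The lower bounds of [4], [5] account for bit budgets but concern gradients that are encoded one at a time. The authors of [6]–[8] find the optimal order of regret for contractive compressors on fixed networks, in part up to logarithms. Their lower bounds concern an unfavorable compressor, which in [6] drops messages at random. Sharp dependence on the bit rate is known for stabilization [9], [10] and for quantized gradient descent on a fixed strongly convex function [11]. None of these lower bounds covers constraint violation. *How much can Slater's condition help when the constraints must cross a rate-limited link?* (Question 2).

We study both questions when one agent holds the data. Every algorithm for the problem of [2] must handle such instances. The contributions are as follows.

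- Theorem 1 analyzes a deterministic algorithm with gradient feedback that never sends an uncompressed vector.
- Theorem 2 gives lower bounds for all algorithms, including those with memory, shared randomness and unlimited reverse links, against an adversary that sees the past. Its main tool, Lemma 3, constructs directions that the receivers cannot predict but that stay strongly correlated over time.
- Theorem 3 shows that the bounds agree in high dimension, including the constant, for every broadcast schedule. For periodic schedules it also gives the sharp constant under a small Slater margin. This answers Questions 1 and 2 in that setting.
- Theorem 4 shows that, on a directed ring with a mean-square gradient bound, quantizing to $q\ge1$ bits per coordinate costs asymptotically as much regret as $2/(2^q-1)$ additional hops.

**TABLE I.** Comparison with related studies.

| Reference | Communication | Scope of lower bound | Constraints | Accuracy |
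|---|---|---|---|---|
| [2] | Compressed, time-varying | None | Yes | Upper bounds |
| [3] | Perfect | All algorithms | No | Exact |
| [4], [5] | Fixed bit budget | Separately encoded gradients | No | Up to constants or logarithms |
| [6]–[8] | Contractive compressor | Worst compressor | No | Up to constants or logarithms |
| This paper | Any bit schedule, one data holder | All algorithms | Yes | Exact as $p\to\infty$ |

Section II states the model. Sections III and IV treat the algorithm and the adversary, Section V treats the ring, Section VI evaluates the formulas, and Section VII concludes. The proofs are in the Appendix.

**Notations:** $[T]=\{1,\dots,T\}$, $\mathbb B^p$ is the Euclidean unit ball, $\mathcal P_{\mathbb X}$ is the projection onto $\mathbb X$, and $[\cdot]_+$ is the componentwise positive part. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write
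$$V(q)=\frac{2^q+1}{2^q-1}.$$

## II. Problem Formulation

The graph sequence is fixed and known. Iteration $t$ has three steps.

1. The agents select $x_{i,t}\in\mathbb X$.
2. The adversary selects a loss $f_t$ and a vector-valued constraint $g_t$. It knows the algorithm and everything that has happened, including the random numbers already drawn.
3. The agents draw a fresh, possibly shared, random seed, receive feedback and send messages.

An initial seed is also allowed, and all maps are Borel. With $\mathcal X_T=\{x\in\mathbb X:g_t(x)\le\mathbf 0\ \forall t\in[T]\}$, define
$$\mathrm{Reg}_i=\sup_{y\in\mathcal X_T}\sum_{t=1}^T\langle\nabla f_t(x_{i,t}),x_{i,t}-y\rangle,\qquad \mathrm{CCV}_i=\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.$$
Their averages over $i\in[n]$ are the metrics Net-Reg and Net-CCV of [2].

**Assumption 1.** $\mathbb X$ is closed and convex, and $0\in\mathbb X\subseteq R\mathbb B^p$.

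**Assumption 2.** Only agent 1 receives feedback, and $n\ge2$. The functions are differentiable, $g_t$ is convex, and $\|\nabla f_t\|\le G_1$, $\|\nabla g_t\|\le G_2$ on $\mathbb X$.

**Assumption 3.** $\nabla f_t$ is $L$-Lipschitz.

**Assumption 4.** For a known $\varsigma\ge0$, some $x_s\in\mathbb X$ satisfies $g_t(x_s)\le-\varsigma\mathbf 1$ for all $t$.

**Assumption 5.** Everything agent 1 sends at iteration $t$, denoted $m_t$, takes at most $2^{b_t}$ values, where $b_t=\lfloor q_tp\rfloor$.

Iteration $t$ is *active* if $q_t>0$. The *periodic schedule* has $q_t=q>0$ when $B$ divides $t$, and $q_t=0$ otherwise. The next assumption is used only for upper bounds.

**Assumption 6.** Agent 1 observes values and gradients at its decision. At an active iteration its message reaches all agents. Any $B$ consecutive iterations include an active one.

**Remark 1.** In the notation of [2], the other agents have zero losses and constant constraints. Our $G_1$ and $L$ bound the global loss, so they are $1/n$ times the local bounds. The case $\varsigma=0$ is feasibility, and $\varsigma>0$ is Slater's condition. A bidirectional star that is present only at active iterations satisfies the graph assumption of [2]. For a fixed horizon, every schedule is allowed by taking $B=T$ and making the iterations from $T$ on active.

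The schedule enters our results through the symmetric matrix $A$ with $A_{tt}=1$ and
$$A_{\tau t}=2^{-(q_\tau+\dots+q_{t-1})}\quad(\tau<t).$$
For $I\subseteq[T]$, let
$$\Gamma(I)=\Big(\sum_{\tau,t\in I}A_{\tau t}\Big)^{1/2},\qquad \Gamma=\Gamma([T])\ge\sqrt T.$$
The matrix $A$ is positive semidefinite because $2^{-|u-v|}$ is a positive semidefinite kernel on $\mathbb R$.

## III. Compressed Online Algorithm with Outage-Dependent Scaling

### A. Algorithm Description

As in [2], agent 1 compresses the scaled difference between its iterate and a public estimate. Following the zooming quantizers of rate-limited control [9], we let the scale grow during outages and shrink after transmissions.

Suppose $p\ge9$ and $b_t\ge B$ at active iterations. Lemma 1 provides a quantizer $\mathcal C_t$ with $2^{b_t-B}$ values such that, on $\mathbb B^p$,
$$\|\mathcal C_t(x)-x\|\le\sigma_t:=\min\{1,(cp^{5/2}2^{B-b_t})^{1/p}\}.$$
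At inactive iterations put $\mathcal C_t=0$ and $\sigma_t=1$. Define $\hat A$, $\hat\Gamma(I)$ and $\hat\Gamma$ by replacing $2^{-q_t}$ with $\sigma_t$. They converge to $A$, $\Gamma(I)$ and $\Gamma$ as $p\to\infty$.

**Algorithm 1.** The inputs are a stepsize $\alpha>0$ and weights $\lambda_t\in[0,1]$. Set $z_1=\hat z_1=0$ and $s_1=0$. At iteration $t$:

1. Every agent selects $x_t=\mathcal P_{\mathbb X}(\hat z_t)$.
2. Agent 1 computes $h_t=\|[g_t(x_t)]_+\|$ and $d_t=\nabla g_t(x_t)^{\top}[g_t(x_t)]_+/h_t$, with $d_t=0$ if $h_t=0$. It sets
$$a_t=(1-\lambda_t)\frac{\nabla f_t(x_t)}{G_1}+\lambda_t\frac{d_t}{G_2},\qquad z_{t+1}=\mathcal P_{\mathbb X}(z_t-\alpha a_t).$$
3. With the flag $\iota_t=\mathbb 1\{a_t\ne0\}$ and $\tilde s_t=s_t+\alpha\iota_t$, it sets
$$\hat z_{t+1}=\hat z_t+\tilde s_t\,\mathcal C_t\big((z_{t+1}-\hat z_t)/\tilde s_t\big),\qquad s_{t+1}=\sigma_t\tilde s_t,$$
leaving $\hat z_t$ unchanged if $\tilde s_t=0$.
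4. If $t$ is active, it sends the quantizer index and the at most $B$ unsent flags. The other agents use them to reproduce step 3.

### B. Performance Analysis

**Theorem 1.** *Suppose Assumptions 1, 2 and 4–6 hold, $p\ge9$, and $b_t\ge B$ at active iterations. Algorithm 1 satisfies the following for every agent $i$.*

*(i) With $\lambda_t=0$ and $\alpha=R/\hat\Gamma$, we have $\mathrm{Reg}_i\le G_1R\hat\Gamma$.*

*(ii) With $\lambda_t=1$ and $\alpha=R/\hat\Gamma$,*
$$\mathrm{CCV}_i\le G_2R\hat\Gamma-T\min\{\varsigma,G_2R/(2\hat\Gamma)\}.$$

*(iii) Suppose $\varsigma>0$ and $\sigma_t\le\sigma<1$ at active iterations, and let $D=B(1+\sigma)/(1-\sigma)$. With $\lambda_t=1$ and $\alpha=2\varsigma/(G_2D)$, for every $T$,*
$$\mathrm{CCV}_i\le DG_2^2R^2/(4\varsigma).$$

*(iv) For $\epsilon\in(0,1]$ and $\alpha=R/\hat\Gamma$, an online choice of $\lambda_t$ gives simultaneously*
$$\mathrm{Reg}_i\le(1+\epsilon)G_1R\hat\Gamma,\qquad \mathrm{CCV}_i\le(7/\epsilon+14+6\log_2T)\,G_2R\hat\Gamma.$$

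The proof is in Appendix B.

**Remark 2.** Part (iv) uses exponentially growing multipliers, an idea taken from [12]. We do not claim that both sharp constants can be attained at once.

## IV. Lower Bounds for Arbitrary Compressed Algorithms

### A. Adversary Description

Let $\theta$ be a standard Gaussian vector in $\mathbb R^d$. For a Borel set $C$ of positive probability, let $\pi_{C,k}(\cdot\mid\theta_{<k})$ be the density of $\theta_k$ given $\theta\in C$ and $\theta_1,\dots,\theta_{k-1}$. The Knothe–Rosenblatt map [13], [14] is
$$K_C(\theta)_k=\Phi^{-1}\Big(\int_{-\infty}^{\theta_k}\pi_{C,k}(z\mid\theta_{<k})\,dz\Big).$$
Given $\theta\in C$ and $\theta_{<k}$, this coordinate is standard normal. Hence $K_C(\theta)$ is standard Gaussian given $\theta\in C$.

The adversary draws $\theta$ once. At iteration $t$, let $C_t$ be the set of values of $\theta$ that would have produced the observed messages $m_1,\dots,m_{t-1}$ with the seeds drawn so far. The adversary computes
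$$\nu_t=K_{C_t}(\theta)/\|K_{C_t}(\theta)\|\in\mathbb R^d\subseteq\mathbb R^p \tag{1}$$
and builds $f_t$ and $g_t$ from $\nu_1,\dots,\nu_t$ and the history. This is the posterior matching rule of feedback communication [15], used here against the agents.

### B. Performance Analysis

**Theorem 2.** *Let $\mathbb X=R\mathbb B^p$. Consider any algorithm on any graph sequence under Assumption 5, even one in which agent 1 sees the entire functions. Each statement below holds for some adversary satisfying Assumptions 2–4.*

*(i) With linear losses, for all $i\ge2$,*
$$\mathbf E[\mathrm{Reg}_i]\ge(1-8T/\sqrt p)\,G_1R\Gamma.$$

*(ii) For a given $I\subseteq[T]$, with one affine constraint per iteration, for all $i\ge2$,*
$$\mathbf E[\mathrm{CCV}_i]\ge G_2R\Gamma(I)-\varsigma|I|-4G_2R|I|^2p^{-1/6}.$$

*(iii) Let $\delta\in(0,1/4)$ and $L\ge C_0G_1/(\delta^2R)$, where $C_0$ is an absolute constant. As $p\to\infty$ with the other parameters fixed,*
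$$\mathbf E[\text{Net-Reg}]\ge(1-1/n)(1-4\delta)\,G_1R\Gamma-o(1).$$

*(iv) For the periodic schedule, any $p\ge3$, a given $i\ge2$ and $K=\lfloor T/B\rfloor\ge1$,*
$$\mathbf E[\mathrm{Reg}_i]\ge G_1RB\big(\sqrt{KV(q')}-1\big),\qquad q'=\frac p{p-2}\Big(q+\frac{\log_2(K+1)}K\Big).$$

The proof is in Appendix C.

**Remark 3.** Part (iii) does not follow from part (i). Agent 1 can predict $\nu_t$ and earn negative regret, which lowers the network average. We use nonconvex losses to remove this gain, with a smoothness constant that does not depend on $T$, $n$ or the schedule.

Let $\mathrm{Reg}^*=\inf_{\text{algorithm}}\sup_{\text{adversary}}\max_i\mathbf E[\mathrm{Reg}_i]$, and define $\mathrm{CCV}^*$ likewise.

**Theorem 3.** *Suppose Assumptions 1–6 hold with $\mathbb X=R\mathbb B^p$.*

*(i) For every schedule and every $T$,*
$$\lim_{p\to\infty}\mathrm{Reg}^*=G_1R\Gamma.$$
*If $0\le\varsigma\le G_2R/(2\Gamma)$, then also*
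$$\lim_{p\to\infty}\mathrm{CCV}^*=G_2R\Gamma-\varsigma T.$$

*(ii) For the periodic schedule and $\varsigma>0$, let $\varrho=G_2R/\varsigma$ and $T\ge B\lceil V(q)(\varrho^2+2)/4\rceil$. Then*
$$\Big(1-\frac6{\varrho^2}\Big)\frac{BV(q)G_2^2R^2}{4\varsigma}\le\liminf_{p\to\infty}\mathrm{CCV}^*\le\limsup_{p\to\infty}\mathrm{CCV}^*\le\frac{BV(q)G_2^2R^2}{4\varsigma}.$$

*(iii) For the periodic schedule, the lower and upper limits of $\mathrm{Reg}^*/\sqrt T$ as $T\to\infty$ both tend to $G_1R\sqrt{BV(q)}$ as $p\to\infty$.*

*(iv) The upper bounds in (i) and (ii) hold for the network metrics. The lower bounds hold for Net-CCV with a factor $1-1/n$. They hold for Net-Reg with a factor $(1-1/n)(1-4\delta)$ if $L$ is as in Theorem 2(iii).*

The proof is in Appendix D.

**Remark 4.** Periodic compressed communication multiplies the optimal violation asymptotically by $\sqrt{BV(q)}$ without a margin. With a small fixed margin, the optimal violation stops growing with $T$, but the multiplier becomes $BV(q)$. Part (iii) shows that the regret constant persists when the horizon is much larger than the dimension.

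## V. Relayed Communication

We now consider the fixed directed ring $1\to2\to\dots\to n\to1$. Each link carries $\lfloor qp\rfloor$ bits per iteration, and information crosses one link per iteration. Agent $n$ is $H=n-1$ hops from the data.

**Theorem 4.** *Let $n\ge3$, $q\ge1$ and $\mathbb X=R\mathbb B^p$, and let agent 1 observe gradients. Replace the bound on $\nabla f_t$ in Assumption 2 by $\sum_{t=1}^T\sup_{x\in\mathbb X}\|\nabla f_t(x)\|^2\le G_1^2T$. Put*
$$U=H+\frac2{2^q-1}.$$
*There is a constant $C_1$, depending only on $H$ and $q$, such that for $T\ge2H$,*
$$G_1R\sqrt{[UT-C_1]_+}\le\liminf_{p\to\infty}\mathrm{Reg}^*\le\limsup_{p\to\infty}\mathrm{Reg}^*\le G_1R\sqrt{UT}.$$

The proof is in Appendix E. Its algorithm extends the interleaving method for delayed feedback [16] by a private vector that absorbs quantization errors.

## VI. Numerical Example

The entries below are evaluated from Theorem 3. The first row is the regret multiplier when a message is sent at every iteration. The second keeps the average rate at one bit per coordinate by taking $B=q$.

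| $q$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $\sqrt{V(q)}$ | 1.732 | 1.291 | 1.065 | 1.004 |
| $\sqrt{qV(q)}$ | 1.732 | 1.826 | 2.129 | 2.840 |

Eight bits per coordinate, the budget used in the simulation of [2], cost 0.4% in our model. At any fixed average rate $r$, frequent coarse messages are better than rare precise ones, because $BV(rB)=B\coth(rB\ln2/2)$ increases with $B$.

## VII. Conclusions

For one data holder with gradient feedback, we found the high-dimensional minimax violation and regret for every broadcast schedule. We also found sharp constants under Slater's condition and on a ring. The lower bounds apply to bandit feedback, where they need not be attained. Exact values with several data holders, or against an adversary that cannot see past random seeds, are not settled here.

## Appendix

### A. Useful Lemmas

**Lemma 1** (Rogers [17]). *There is an absolute constant $c$ such that, for $p\ge9$ and $\sigma\in(0,1)$, the ball $\mathbb B^p$ can be covered by at most $cp^{5/2}\sigma^{-p}$ balls of radius $\sigma$.*

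The next two lemmas follow the coordinatewise transport method used in [18].

**Lemma 2.** *Let $\pi_1,\pi_2$ be densities on $\mathbb R$ with distribution functions $F_1,F_2$, and suppose $\pi_2=0$ almost everywhere on $\{\pi_1=0\}$. Put $\xi_j=\Phi^{-1}\circ F_j$. If $Z\sim\pi_2$ and $\mathbf E[\xi_1(Z)^2]<\infty$, then*
$$\mathbf E[\xi_1(Z)\xi_2(Z)]\ge\mathbf E\Big[\frac{\pi_1(Z)\varphi(\xi_2(Z))}{\pi_2(Z)\varphi(\xi_1(Z))}\Big].$$

*Proof.* The variable $Z$ lies almost surely in the interval $\Omega=\{0<F_1<1\}$. There $\xi_1$ is locally absolutely continuous with derivative $\pi_1/\varphi(\xi_1)$. The variable $\xi_2(Z)$ is standard normal, and
$$\mathbf E[\xi_2(Z);Z>z]=-\mathbf E[\xi_2(Z);Z<z]=\varphi(\xi_2(z)).$$
For an independent copy $Z'$, Tonelli's theorem gives
$$\begin{aligned}\mathbf E[\xi_1(Z)\xi_2(Z)]&=\mathbf E\big[(\xi_1(Z)-\xi_1(Z'))(\xi_2(Z)-\xi_2(Z'));Z'<Z\big]\\&=\int_\Omega\xi_1'(z)\,\mathbf E[\xi_2(Z)-\xi_2(Z');Z'<z<Z]\,dz\\&=\int_\Omega\frac{\pi_1(z)\varphi(\xi_2(z))}{\varphi(\xi_1(z))}\,dz.\end{aligned}$$
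Restricting the integral to $\{\pi_2>0\}$ proves the claim. ∎

**Lemma 3.** *Suppose the functions are built from the vectors (1) by any causal Borel rule. Then $\nu_t$ is uniform on the unit sphere of $\mathbb R^d$ and is independent of the seeds and $m_1,\dots,m_{t-1}$ jointly. For $\tau<t$,*
$$\mathbf E\big[2^{-(b_\tau+\dots+b_{t-1})/d}-\langle\nu_\tau,\nu_t\rangle\big]_+\le8/\sqrt d. \tag{2}$$
*For every $i\ge2$,*
$$\mathbf E\langle\nu_t,x_{i,t}\rangle=0,\qquad\mathbf E|\langle\nu_t,x_{i,t}\rangle|\le R/\sqrt d. \tag{3}$$

*Proof.* Fix all seeds. By induction, each message is a Borel function of $\theta$, and $C_t$ is the cell containing $\theta$ in a finite partition. Given this cell, $K_{C_t}(\theta)$ is standard Gaussian, which proves the first claim. For $i\ge2$, the decision $x_{i,t}$ is a function of the seeds and $m_1,\dots,m_{t-1}$, which gives (3).

To prove (2), write $C=C_\tau$, $C'=C_t\subseteq C$, $X=K_C(\theta)$, $Y=K_{C'}(\theta)$ and $b=b_\tau+\dots+b_{t-1}$. Each of $X$ and $Y$ is unconditionally standard Gaussian. Let $\mathcal H_k$ be generated by $C'$ and $\theta_1,\dots,\theta_k$, and put
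$$J_k=\frac{\pi_{C,k}(\theta_k\mid\theta_{<k})\,\varphi(Y_k)}{\pi_{C',k}(\theta_k\mid\theta_{<k})\,\varphi(X_k)}.$$
The variables $X_k,Y_k,J_k$ are $\mathcal H_k$-measurable. Since $C'\subseteq C$, Lemma 2 applies conditionally and gives
$$\mathbf E[X_kY_k\mid\mathcal H_{k-1}]\ge\mathbf E[J_k\mid\mathcal H_{k-1}]. \tag{4}$$
In particular, $\mathbf E J_k\le1$. Multiplying the conditional densities yields
$$\sum_{k=1}^d\ln J_k=\ln\frac{\Pr(C')}{\Pr(C)}+\frac{\|X\|^2-\|Y\|^2}2. \tag{5}$$

Let $\Lambda(x)=e^x$ for $x\le0$ and $\Lambda(x)=1+x$ for $x\ge0$. This function is convex, increasing and 1-Lipschitz, with $\Lambda(x)\le e^x$ and $\Lambda(x)^2\le2e^x$.

Set $Z_k=X_kY_k-\Lambda(\ln J_k)$. By (4), $\mathbf E[Z_k\mid\mathcal H_{k-1}]\ge0$. Also $\mathbf EZ_k^2\le2(3+2)=10$. The negative part of $\sum_kZ_k$ is at most the absolute value of its martingale part, so its mean is at most $\sqrt{10d}$. By Jensen's inequality,
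$$\mathbf E\Big[\Lambda\Big(\frac1d\sum_k\ln J_k\Big)-\frac{\langle X,Y\rangle}d\Big]_+\le\sqrt{10/d}. \tag{6}$$

The cell $C$ splits into at most $2^b$ cells, so $\Pr(C')/\Pr(C)<2^{-b}e^{-x}$ has probability at most $e^{-x}$. Moreover, $\mathbf E\big|\|X\|^2-\|Y\|^2\big|\le2\sqrt{2d}$. Since $2^{-b/d}=\Lambda(-b\ln2/d)$, equation (5) gives
$$\mathbf E\Big[2^{-b/d}-\Lambda\Big(\frac1d\sum_k\ln J_k\Big)\Big]_+\le1/d+\sqrt{2/d}. \tag{7}$$

Finally,
$$\Big|\frac{\langle X,Y\rangle}d-\langle\nu_\tau,\nu_t\rangle\Big|\le\max\Big\{\Big|1-\frac{\|X\|^2}d\Big|,\Big|1-\frac{\|Y\|^2}d\Big|\Big\},$$
and the right side has mean at most $2/\sqrt d$. Adding this to (6) and (7) proves (2). ∎

**Lemma 4.** *For Algorithm 1, let $I=\{t\le T:a_t\ne0\}$. For $y\in\mathbb X$ and $1\le t_1\le t_2\le T$,*
$$\sum_{t=t_1}^{t_2}\langle a_t,x_t-y\rangle\le\frac{\|z_{t_1}-y\|^2}{2\alpha}+\frac\alpha2\hat\Gamma(I)^2. \tag{8}$$

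*Proof.* We have $\|z_{t+1}-z_t\|\le\alpha\iota_t$. By induction, the quantizer input lies in $\mathbb B^p$ and
$$\|x_t-z_t\|\le\|\hat z_t-z_t\|\le s_t=\alpha\sum_{\tau<t}\iota_\tau\hat A_{\tau t}.$$
Since projection is nonexpansive and $\|a_t\|\le\iota_t$,
$$\langle a_t,x_t-y\rangle\le\frac{\|z_t-y\|^2-\|z_{t+1}-y\|^2}{2\alpha}+\iota_t\Big(\frac\alpha2+s_t\Big).$$
The last terms are nonnegative and sum over $[T]$ to $\alpha\hat\Gamma(I)^2/2$. ∎

### B. Proof of Theorem 1

(i) Apply (8) on $[T]$, using $\hat\Gamma(I)\le\hat\Gamma$.

(ii) Suppose $h_t>0$. The vector $v=[g_t(x_t)]_+/h_t$ is nonnegative and has unit norm. By convexity,
$$\langle d_t,x_t-y\rangle\ge v^\top(g_t(x_t)-g_t(y)).$$
The right side is at least $h_t$ for $y\in\mathcal X_T$, and at least $h_t+\varsigma$ for $y=x_s$. Thus $I=\{t:h_t>0\}$ when $\lambda_t=1$, and (8) gives
$$\mathrm{CCV}_i\le G_2\Big(\frac{R^2}{2\alpha}+\frac\alpha2\hat\Gamma(I)^2\Big)-\varsigma|I|. \tag{9}$$
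Now use $\hat\Gamma(I)^2\le\hat\Gamma^2-(T-|I|)$.

(iii) Cut the time axis after each active iteration. The pieces have length at most $B$, and $\hat A_{\tau t}\le\sigma^j$ when $\tau$ and $t$ are $j$ pieces apart. Every row sum of $\hat A$ is therefore at most $D$, so
$$\hat\Gamma(I)^2\le D|I|. \tag{10}$$
Substitute this into (9).

(iv) Put $Q=R\hat\Gamma\ge R$. Run stages $k=0,1,\dots$ with $\lambda_t=\mu_k/(1+\mu_k)$, where $\mu_0=\epsilon$ and $\mu_k=2^{k-1}$ for $k\ge1$. Let $v_k$ be the sum of $h_t/G_2$ over stage $k$. End stage 0 once $v_0\ge7Q/\epsilon$, and end stage $k\ge1$ once $v_k\ge10Q$.

Fix $y\in\mathcal X_T$, and let $r_k$ be the sum of $\langle\nabla f_t(x_t),x_t-y\rangle/G_1$ over stage $k$. By (8),
$$r_0+\epsilon v_0\le(1+\epsilon)Q,\qquad r_k+\mu_kv_k\le\tfrac52(1+\mu_k)Q\le5\mu_kQ\quad(k\ge1).$$
Let $K$ be the last stage. If $K=0$, the regret bound follows. Otherwise $r_0\le-5Q$, $r_k\le-5\mu_kQ$ for $1\le k<K$, and $r_K\le5\mu_KQ$. These bounds sum to zero.

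A completed stage $k\ge1$ has $5\mu_kQ\le-r_k\le2RT$. Since $Q\ge R\sqrt T$, this implies $K\le1+\frac12\log_2T$. Each $h_t/G_2$ is at most $2R$, so $\sum_kv_k\le(7/\epsilon+2+12K)Q$. ∎

### C. Proof of Theorem 2

In parts (i), (iii) and (iv), take $g_t\equiv-\varsigma$. In parts (i) and (ii), use Lemma 3 with $d=p$ and put $\Delta_{\tau t}=[A_{\tau t}-\langle\nu_\tau,\nu_t\rangle]_+$. Then $\mathbf E\Delta_{\tau t}\le8/\sqrt p$.

**(i)** Let $f_t(x)=-G_1\langle\nu_t,x\rangle$. By (3), $\mathbf E[\mathrm{Reg}_i]=G_1R\,\mathbf E\|\sum_t\nu_t\|$. Also,
$$\Big\|\sum_t\nu_t\Big\|\ge\Big[\Gamma^2-\sum_{\tau,t}\Delta_{\tau t}\Big]_+^{1/2}\ge\Gamma-\frac1\Gamma\sum_{\tau,t}\Delta_{\tau t}.$$
Take expectations and use $\Gamma^2\ge T$.

**(ii)** Take zero losses, and assume $k=|I|\ge1$. Put
$$\epsilon=2kp^{-1/6},\qquad\gamma_t=\sum_{\tau\in I}A_{\tau t}/\Gamma(I).$$
Then $\sum_{t\in I}\gamma_t=\Gamma(I)$. The Cauchy–Schwarz inequality for $A$ gives $\sum_t\mu_t\gamma_t\le(\mu^\top A\mu)^{1/2}$ for every $\mu$. In particular, $\gamma_t\le1$.

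Call $t\in I$ *good* if $\Delta_{\tau\tau'}\le\epsilon^2$ for all $\tau,\tau'\in I\cap[t]$. The adversary can check this at iteration $t$. At good iterations it selects
$$g_t(x)=G_2(R\gamma_t-R\epsilon-\langle\nu_t,x\rangle)-\varsigma,$$
and otherwise $g_t\equiv-\varsigma$.

For a probability vector $\mu$ on the good iterations,
$$\Big\|\sum_t\mu_t\nu_t\Big\|\ge(\mu^\top A\mu)^{1/2}-\epsilon\ge\sum_t\mu_t(\gamma_t-\epsilon).$$
By the minimax theorem, some $u\in\mathbb B^p$ satisfies $\langle\nu_t,u\rangle\ge\gamma_t-\epsilon$ at all good $t$. Thus Assumption 4 always holds, with $x_s=Ru$.

For $t\in I$,
$$[g_t(x_{i,t})]_+\ge G_2\big(R\gamma_t-R\epsilon-|\langle\nu_t,x_{i,t}\rangle|-R\,\mathbb 1\{t\text{ is not good}\}\big)-\varsigma.$$
By Markov's inequality, $t$ fails to be good with probability at most $4k^2/(\epsilon^2\sqrt p)=p^{-1/6}$. Summing over $I$ and using (3) proves the claim.

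**(iii)** Rescale so that $G_1=R=1$, and use Lemma 3 with $d=p-1$. Write $y=\langle\nu_t,x\rangle$ and $w=\langle e_p,x\rangle$, and let $(y_i,w_i)$ be their values at $x_{i,t}$. Put
$$\rho=\delta/9,\qquad\epsilon=\delta\rho,\qquad\psi(y)=\epsilon\tanh(y/\epsilon).$$
Then $|\psi|\le\epsilon$, and $0\le y\psi'(y)/\psi(y)\le1$ for $y\ne0$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$, equals 1 outside $(-3,3)$, and has $|\chi_0'|\le1$.

The loss is $f_t=-F_t/(1+\delta)$, where
$$F_t(x)=\psi(y)\chi(w)+\delta\zeta(w).$$
The functions $\chi$ and $\zeta$ depend on the current decisions.

- *Case 1: $|w_1|\ge\rho$.* Let $\zeta=0$ and $\chi(w)=1-\delta+\delta\sin(\kappa(w-w_1))$. Choose $|\kappa|\le1/(\delta\rho)$ so that $(1-\delta)y_1\psi'(y_1)+\delta\kappa w_1\psi(y_1)=0$.
- *Case 2: $|w_1|<\rho$, and $|w_i|\ge3\rho$ for all $i\ge2$.* Let $\zeta=0$ and $\chi(w)=\chi_0(w/\rho)$.
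- *Case 3: otherwise.* Let $\chi=1$, $\zeta(0)=0$ and $\zeta'(w)=1-\chi_0(w/(3\rho))$.

In every case $|\partial_yF_t|\le1$ and $|\partial_wF_t|\le\delta$, and the second derivatives are at most an absolute constant times $\delta^{-2}$. Assumptions 2 and 3 therefore hold.

Compare agent 1 with the origin. Its term $-\langle\nabla F_t(x_{1,t}),x_{1,t}\rangle$ is zero in Cases 1 and 2. In Case 3 it is at least $-\epsilon-\delta\rho=-2\delta\rho$.

Fix $\eta\in(0,1/T)$. By Lemma 3, with probability tending to one, $|y_i|\le\eta$ for all $i\ge2$ at all iterations, and $\langle\nu_\tau,\nu_t\rangle\ge A_{\tau t}-\eta$ for all $\tau,t$. On this event, $u=\sum_t\nu_t/\|\sum_t\nu_t\|$ satisfies
$$\langle\nu_t,u\rangle>0,\qquad\sum_t\langle\nu_t,u\rangle\ge\Gamma-T^2\eta.$$
Compare each agent $i\ge2$ with $u'=(1-\delta)u+\delta e_p\in\mathbb X$. Since $\chi(w_i)\ge1-2\delta$ in every case,
$$\langle\nabla F_t(x_{i,t}),u'-x_{i,t}\rangle\ge(1-2\delta)(1-\delta)\langle\nu_t,u\rangle+\delta\zeta'(w_i)(\delta-w_i)-\mathcal O_\delta(\eta).$$
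The middle term is nonnegative because $\zeta'\ge0$ and $\zeta'(w)=0$ for $w\ge\delta$. In Case 3, some $i\ge2$ has $|w_i|<3\rho$. Its middle term is at least $6\delta\rho$, which covers the gain of agent 1.

Summing over agents and iterations gives, on the event above,
$$\text{Net-Reg}\ge\frac{n-1}n\cdot\frac{(1-2\delta)(1-\delta)}{1+\delta}\,\Gamma-\mathcal O_{\delta,T}(\eta).$$
The second fraction is at least $1-4\delta$, and always $\text{Net-Reg}\ge-2T$. Let $p\to\infty$ and then $\eta\to0$.

**(iv)** We combine the orthogonal adversary of [3] with the volume counting of [9], [10]. Use $K$ blocks of $B$ iterations, followed by zero losses.

Agent $i$ receives no information from agent 1 within a block. Hence the conditional mean, given the past, of the sum of its decisions in block $k$ depends only on earlier seeds and messages. Let $\ell_k$ be the line through the origin and this mean, or a fixed line if the mean is zero.

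Draw $S_0$ uniformly from $\mathbb B^p$. Let $r_k$ be the distance from $S_{k-1}$ to $\ell_k$, and put
$$u_k=(S_{k-1}-\mathcal P_{\ell_k}(S_{k-1}))/r_k,\qquad S_k=S_{k-1}+u_k.$$
Throughout block $k$ use $f_t(x)=-G_1\langle u_k,x\rangle$. The agent's expected loss is zero, so
$$\mathbf E[\mathrm{Reg}_i]\ge G_1RB(\mathbf E\|S_K\|-1).$$
With $\bar r=\frac1K\sum_kr_k$, we have $\|S_K\|^2\ge K(1+2\bar r)$.

Fix the seeds and the messages, and hence the lines. The map $S_{k-1}\mapsto S_k$ increases the cylindrical radius about $\ell_k$ by one. Off that line it is smooth and injective, with Jacobian $(1+1/r_k)^{p-2}$. In particular, all $r_k$ are positive almost surely. The composition takes values in $(K+1)\mathbb B^p$. Summing the change-of-variables formula over at most $2^{qpK}$ message sequences gives
$$\mathbf E\prod_{k=1}^K(1+1/r_k)^{p-2}\le2^{qpK}(K+1)^p.$$

Put $\beta=\log_2(1+1/\bar r)$, so that $1+2\bar r=V(\beta)$. Convexity of $r\mapsto\log(1+1/r)$ and concavity of the logarithm give $\mathbf E\beta\le q'$. The function $\sqrt V$ is decreasing and convex, since $(\ln V)'(\beta)=-\ln2/\sinh(\beta\ln2)$ is negative and increasing. Therefore $\mathbf E\|S_K\|\ge\sqrt{KV(q')}$. ∎

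### D. Proof of Theorem 3

(i) Combine Theorem 1(i)–(ii) with Theorem 2(i)–(ii), taking $I=[T]$.

(ii) The upper bound is Theorem 1(iii). For the lower bound, put $a=2^{-q}$, $V=V(q)$, $k=\lceil V(\varrho^2+2)/4\rceil$ and $I=[kB]$. Then
$$\frac{\Gamma(I)^2}{B^2}=kV-\frac{2a(1-a^k)}{(1-a)^2}\ge kV-\frac{V^2}2\ge\frac{V^2\varrho^2}4.$$
Since $V\ge1$,
$$G_2R\Gamma(I)-\varsigma kB\ge\varsigma B\Big(\frac{V\varrho^2}4-\frac V2-1\Big)\ge\frac{\varsigma BV(\varrho^2-6)}4.$$
Apply Theorem 2(ii).

(iii) Combine Theorem 1(i), inequality (10) and Theorem 2(iv).

(iv) Theorem 1 holds for every agent. Theorem 2(ii) holds for all $i\ge2$ with one adversary, and $\mathrm{CCV}_1\ge0$. The claim for Net-Reg is Theorem 2(iii). ∎

### E. Proof of Theorem 4

Put $a=2^{-q}\le1/2$ and $M=2a/(1-a)$, so that $U=H+M$. All $o(1)$ terms refer to $p\to\infty$.

**Upper bound.** Set $\hat z_1=\dots=\hat z_H=w_1=0$. All agents select $x_t=\mathcal P_{\mathbb X}(\hat z_t)$. Let $n_t$ be the unit vector along $\hat z_t-x_t$, or zero if these points coincide. As in [19], put
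$$v_t=\nabla f_t(x_t)+[-\langle\nabla f_t(x_t),n_t\rangle]_+\,n_t.$$
Then $\|v_t\|\le\|\nabla f_t(x_t)\|$ and $\langle v_t,n_t\rangle\ge0$. Since $\langle n_t,x_t-y\rangle\ge0$ for $y\in\mathbb X$,
$$\langle\nabla f_t(x_t),x_t-y\rangle\le\langle v_t,\hat z_t-y\rangle.$$

Agent 1 computes $z_t=\hat z_t-\alpha v_t$ and $\bar w_t=(Mw_t+z_t)/(M+1)$. It encodes $\bar w_t-\hat z_{t+H-1}$ by rounding its norm up to a multiple of $1/p$ and using the remaining bits as in Lemma 1. By induction, all vectors are bounded independently of $p$, so the norm takes $\mathcal O(\log p)$ bits. The message thus defines $\hat z_{t+H}$ with
$$\|\bar w_t-\hat z_{t+H}\|\le a\|\bar w_t-\hat z_{t+H-1}\|+o(1).$$
Forwarding delivers it to all agents before iteration $t+H$. Define $w_{t+1}$ by $Mw_{t+1}+\hat z_{t+H}=(M+1)\bar w_t$.

The quantity $E_t=\|w_{t+1}-\hat z_{t+H}\|=\frac{M+1}M\|\bar w_t-\hat z_{t+H}\|$ satisfies
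$$E_t\le\tfrac{1+a}2E_{t-1}+\tfrac{1-a}2\|z_t-w_t\|+o(1),\qquad E_0=0.$$
Squaring, using convexity and summing gives $\sum_tE_t^2\le\sum_t\|z_t-w_t\|^2+o(1)$.

Let $\Psi_t=M\|w_t-y\|^2+\sum_{j=t}^{t+H-1}\|\hat z_j-y\|^2$. The pairs $(w_t,z_t)$ and $(w_{t+1},\hat z_{t+H})$ have the same weighted mean, so
$$\Psi_{t+1}-\Psi_t=\|z_t-y\|^2-\|\hat z_t-y\|^2+\tfrac M{M+1}\big(E_t^2-\|z_t-w_t\|^2\big).$$
Summing and using $\Psi_1\le UR^2$ yields
$$2\alpha\sum_t\langle v_t,\hat z_t-y\rangle\le UR^2+\alpha^2G_1^2T+o(1).$$
Take $\alpha=R\sqrt{U/T}/G_1$.

**Lower bound.** Let $k_0=k_{H-1}=1$, let $k_j=1-a$ for $0<j<H-1$, and let $k_j=0$ otherwise. Put
$$P=\sum_jk_j=(1-a)U,\qquad c_l=\sum_jk_jk_{j+l}.$$
For $1\le|l|\le H-2$,
$$c_l=2(1-a)+(H-|l|-2)(1-a)^2\le(1-a)P.$$
Also $c_{H-1}=1\le(1-a)P$, because $a\le1/2$ and $P\ge2$. Thus $P^2-Uc_l\ge0$ for all $l\ne0$.

Summing geometric series gives $\sum_jk_ja^{|i-j|}=1+a$ for $0\le i<H$. Consequently,
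$$\sum_{l\in\mathbb Z}(P^2-Uc_l)a^{|l|}=P^2\frac{1+a}{1-a}-U(1+a)P=0.$$
With $C_2=P^2\sum_{l\in\mathbb Z}|l|a^{|l|}$, it follows that for every $N$,
$$\sum_{i,j\le N}(P^2-Uc_{i-j})a^{|i-j|}\ge-C_2. \tag{11}$$

Use Lemma 3 with $d=p$, and let $W_j=\sum_{i,i'\le j}c_{i-i'}\langle\nu_i,\nu_{i'}\rangle$. Let $N\le T-H+1$ be the largest index with $W_1,\dots,W_N\le T$. Whether $j\le N$ is known at iteration $j$. Choose $g_t\equiv-\varsigma$ and
$$f_t(x)=-G_1\sum_{j\le\min\{t,N\}}k_{t-j}\langle\nu_j,x\rangle.$$
The squared gradient norms sum to $G_1^2W_N\le G_1^2T$, as required.

The decision $x_{n,t}$ depends only on the seeds and $m_1,\dots,m_{t-H}$. It is therefore independent of each $\nu_j$ with $j>t-H$, and $\mathbf E|\langle\nu_j,x_{n,t}\rangle|\le R/\sqrt p$ for these $j$. Hence
$$\mathbf E[\mathrm{Reg}_n]\ge G_1R\,\mathbf E\Big\|P\sum_{j\le N}\nu_j\Big\|-o(1).$$

With probability tending to one, $\langle\nu_i,\nu_j\rangle\ge a^{|i-j|}-o(1)$ for all $i,j$. On this event $W_{T-H+1}\ge2(T-H+1)-o(1)>T$. Since $W_{j+1}-W_j\le P^2$, we get $W_N\ge T-P^2$. The off-diagonal coefficients in (11) are nonnegative, so
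$$\Big\|P\sum_{j\le N}\nu_j\Big\|^2\ge UW_N-C_2-o(1)\ge UT-UP^2-C_2-o(1).$$
Take $C_1=UP^2+C_2$. ∎
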